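# Sharp finite-sample efficiency of the two-step Gibbs sampler empirical estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

How much accuracy is lost by simply averaging a finite run of a Gibbs sampler? We answer this for stationary two-step samplers, whose target may be known to be invariant under a finite group that preserves or exchanges the two blocks. Relative to the best nonparametrically unbiased estimator, the symmetrized average has efficiency at least $0.877\ldots$ for every sample size, target and square-integrable function. The constant is sharp, and no ergodicity is needed. For complete sweeps we also determine the largest efficiency that an unbiased estimator can guarantee over all such problems. It is attained by fixed weights in time, and for long runs it lies between $0.924$ and $0.926$. For bounded functions and ergodic samplers, the average has the best large deviation exponent among all consistent estimators. This last property fails for three-step samplers.

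## 1 Introduction

Let $\pi$ be a distribution on $D=D_1\times D_2$, and let $\pi f$ be the expectation we wish to approximate. The two-step Gibbs sampler redraws the two components in turn from their conditional laws. Data augmentation is of this form, and so is checkerboard updating of a nearest neighbor random field. If we record the configuration after every update, we obtain the *fine chain* $Y_1,Y_2,\ldots$.

Greenwood, McKeague and Wefelmeyer (1996) compare the empirical estimators based on the odd and on the even terms of this chain. Their Theorem 1 says that, for bounded $f$ and a geometrically ergodic sampler, equal weights give the linear combination with the smallest asymptotic variance. Their Theorems 2 and 3 add symmetrization over one transformation or two commuting ones, under a nonsingularity condition. Greenwood et al. (1998) calculate the asymptotic information bound for Gibbs samplers, which the two-step average attains. Greenwood and Wefelmeyer (1999) prove a corresponding efficiency result for reversible chains. Other work uses the conditional laws to build control variates (Berg et al., 2019), or compares the asymptotic variances of different sweeps (Andrieu, 2016; Kwon et al., 2026).

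These results hold the target fixed and let the length of the run tend to infinity. They give no guarantee when the run is not much longer than the relaxation time, as may happen on a large lattice. They also do not address the probabilities of large errors.

Here we fix the sample size $N$ and assume that the sampler is stationary. Let $\Gamma$ be a finite group of symmetries of $\pi$, each preserving or exchanging the two blocks. It may be trivial or noncommutative. We study

$$A_Nf=\frac1N\sum_{t=1}^N\bar f(Y_t),\qquad \bar f=\frac1{|\Gamma|}\sum_{\gamma\in\Gamma}f\circ\gamma .$$

For even $N$, this includes the optimal estimators of all three theorems of Greenwood et al. (1996). We compare it with *all* estimators, linear or not, that remain unbiased when $\pi$ is perturbed within the $\Gamma$-invariant laws. If $B_N$ is their smallest variance at $\pi$, we show that

$$\operatorname{var}A_Nf\le\kappa B_N,\qquad \kappa=1+\max_{x>0}\frac{x-1+(1+x)e^{-2x}}{2x^2}\approx1.139, \tag{1.1}$$

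for all $N$, $\pi$ and $f\in L_2(\pi)$, and that $\kappa$ cannot be lowered. The ratio $\operatorname{var}A_Nf/B_N$ tends to one whenever the asymptotic variance is finite and positive.

In this uniform sense the average is not the best estimator. For odd $N$ we identify the smallest constant that any unbiased estimator can achieve in (1.1). For large $N$ it lies between $1.08$ and $1.082$. For bounded $f$ we also compare exponential moments and tail probabilities.

Several ingredients have antecedents. Locally best unbiased estimators go back to Barankin (1949), and Hansen (2022) uses perturbed models to obtain finite-sample bounds for independent data. The number $1/\kappa$ was found by Chipman et al. (1968) as the least efficiency of the sample mean among *linear* estimators for a positively correlated first-order autoregression. What is new in (1.1) is that this number governs all two-step Gibbs samplers and all unbiased competitors. We use the algebra of two projections (Halmos, 1969), which Qin (2024) applies to Gibbs samplers. Sources for the large deviation arguments are given in Section 5.

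Section 2 computes $B_N$ (Proposition 1), and Section 3 proves (1.1) (Theorem 1). Section 4 finds the minimax estimator (Theorem 2). Section 5 treats large errors (Theorem 3) and gives a three-step counterexample (Proposition 2). Section 6 applies the results to nearest neighbor fields.

## 2 Unbiased estimators and invariance

In this section we find the smallest variance of an unbiased estimator, for each sample size.

Let $D_1,D_2$ be standard Borel spaces and let $N\ge2$. Write $P_j$ for the kernel that redraws component $j$ from its conditional law under $\pi$. On $L_2(\pi)$, with inner product $\langle\cdot,\cdot\rangle$, it is the orthogonal projection onto the functions of the other component. Put $j(t)=1$ for odd $t$ and $j(t)=2$ for even $t$. Then $Y_1\sim\pi$, and $Y_{t+1}\sim P_{j(t)}(Y_t,\cdot)$. We can write

$$Y_1=(Z_0,Z_1),\quad Y_2=(Z_2,Z_1),\quad Y_3=(Z_2,Z_3),\ \ldots,$$

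where $Z_0,\ldots,Z_N$ is a Markov chain. Read in either direction, its transitions are the conditional laws of $\pi$.

Let $\mathbb P_\mu$ be the law of $(Y_1,\ldots,Y_N)$ for the stationary sampler with target $\mu$. Expectations and variances without a subscript refer to $\mathbb P_\pi$. If $\mu$ has density $g$ with respect to $\pi$, then

$$\frac{d\mathbb P_\mu}{d\mathbb P_\pi}=\prod_{t=1}^Ng(Y_t)\Big/\prod_{t=1}^{N-1}P_{j(t)}g(Y_t).\tag{2.1}$$

Following Greenwood et al. (1996), call $\gamma$ *parallel* if $\gamma x=(\gamma_1x_1,\gamma_2x_2)$, and *transverse* if $\gamma x=(\gamma_1x_2,\gamma_2x_1)$. Here $\gamma_1,\gamma_2$ are bimeasurable bijections. Throughout, $\Gamma$ is a finite group of such transformations that leave $\pi$ invariant. The map $h\mapsto h\circ\gamma$ commutes with $P_1$ and $P_2$ if $\gamma$ is parallel, and interchanges them if $\gamma$ is transverse. In both cases it commutes with the self-adjoint contraction

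$$R=P_1+P_2-I.$$

Let $\mathcal M(\pi)$ consist of the $\Gamma$-invariant laws whose $\pi$-density is bounded and bounded away from zero. Fix $f\in L_2(\pi)$. An integrable statistic $T=T(Y_1,\ldots,Y_N)$ is *unbiased at* $\pi$ if

$$E_\mu T=\mu f\quad\text{for all }\mu\in\mathcal M(\pi).$$

We allow $T$ to depend on $\pi$, which only enlarges the class of competitors. Let $B_N=B_N(\pi,f)$ be the infimum of $\operatorname{var}T$ over this class.

Let $H$ be the space of $\Gamma$-invariant functions in $L_2(\pi)$ with mean zero, and put $f_0=\bar f-\pi f\in H$. Define an operator $J\ge I$ on $H$ by

$$\langle g,Jh\rangle=\langle g,h\rangle+\sum_{t=1}^{N-1}\langle g,(I-P_{j(t)})h\rangle,\qquad g,h\in H,$$

and set

$$S_h=h(Y_1)+\sum_{t=1}^{N-1}\big(h(Y_{t+1})-P_{j(t)}h(Y_t)\big).$$

The summands are martingale differences, so $ES_h^2=\langle h,Jh\rangle$.

**Proposition 1** *If $T$ is unbiased at $\pi$ and has finite variance, then*

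$$E\,TS_h=\langle f_0,h\rangle\quad\text{for all }h\in H.\tag{2.2}$$

*For $h=J^{-1}f_0$, the statistic $\pi f+S_h$ is unbiased at $\pi$, and*

$$B_N=\langle f_0,J^{-1}f_0\rangle,\qquad \operatorname{var}T=B_N+\operatorname{var}(T-S_h).\tag{2.3}$$

**Proof** For bounded $h\in H$, take $g=1+\varepsilon h$ in (2.1). The likelihood ratio is $1+\varepsilon S_h+O(\varepsilon^2)$, uniformly in the data. Unbiasedness gives (2.2), and continuity extends it to all of $H$.

Now let $h=J^{-1}f_0$, and let $\mu\in\mathcal M(\pi)$ have density $g$. Every $Y_t$ has law $\mu$ under $\mathbb P_\mu$, and $g-1\in H$. Therefore

$$E_\mu S_h=\langle g-1,Jh\rangle=\mu f-\pi f.$$

By (2.2), $T-S_h$ is uncorrelated with $S_h$. This gives (2.3). □

Call the problem *balanced* if $N$ is odd or $\Gamma$ contains a transverse transformation. In the latter case $\langle g,P_1h\rangle=\langle g,P_2h\rangle$ for $g,h\in H$. Let $\nu$ be the spectral measure of $R$ at $f_0$. In a balanced problem we have $J=\lambda(R)$ and

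$$B_N=\int\frac{\nu(dr)}{\lambda(r)},\qquad \lambda(r)=1+\frac{N-1}2(1-r).\tag{2.4}$$

Otherwise $N=2n$, each $P_j$ maps $H$ into itself, and

$$J=NI-nP_1-(n-1)P_2=P_2+n(I-R).\tag{2.5}$$

## 3 Equal weights

We now compare $A_Nf$ with the bound of Proposition 1. The comparison reduces to the following calculation for an autoregression.

**Lemma 1** *Let $\xi_0,\ldots,\xi_m$ have covariances $r^{|s-t|}$, where $m\ge1$ and $|r|<1$. Put*

$$M=\frac1{2m}\sum_{t=1}^m(\xi_{t-1}+\xi_t),\qquad M'=\frac{\xi_0+\xi_m}2,$$

$$x=m\,\frac{1-r}{1+r},\qquad \psi=\frac{x-1+(1+x)r^m}{2x^2}.$$

*Then $(1+x)\operatorname{var}M=1+\psi$, $\ \operatorname{var}(M-M')=(1+x)\psi$, and $\psi\le\kappa-1$.*

**Proof** Summing geometric series gives $\operatorname{cov}(M,\xi_t)=(2-r^t-r^{m-t})/(2x)$. Hence

$$\operatorname{var}M=\frac1x-\frac{1-r^m}{2x^2},\qquad \operatorname{cov}(M,M')=\frac{1-r^m}{2x},\qquad\operatorname{var}M'=\frac{1+r^m}2.\tag{3.1}$$

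The two identities follow.

Since $(1-u)/(1+u)\le e^{-2u}$ for $0\le u\le1$, we have $r^m\le e^{-2x}$ if $r\ge0$. The same bound is trivial if $r<0$ and $m$ is odd. In these cases $\psi\le\kappa-1$ by (1.1).

Suppose $r<0$ and $m$ is even. Taking $x=1$ in (1.1) shows that $\kappa-1\ge e^{-2}$. If $m=2$, then $\psi=(1-r^2)/8<e^{-2}$. If $m\ge4$, put $y=m^2/x<m$. Then $r^m\le e^{-2y}$, and

$$\psi\le\frac{1+r^m}{2x}\le\frac{y+ye^{-2y}}{2m^2}\le\frac{m+1/4}{2m^2}\le\frac{17}{128}<e^{-2}.\qquad\square$$

For $|r|\le1$, let $C(r)$ be the $N\times N$ matrix with entries $c_{|s-t|}(r)$, where $c_0=1$ and $c_k(r)=\frac12(1+r)r^{k-1}$ for $k\ge1$. Put $\Sigma(r)=\lambda(r)C(r)$. Then $\Sigma(-1)=NI$. For $|r|<1$, take $m=N$ in Lemma 1 and set $\eta_t=(\xi_{t-1}+\xi_t)/2$. Since $\lambda(r)=\frac12(1+r)(1+x)$, we obtain

$$\Sigma(r)=(1+x)\big(\operatorname{cov}(\eta_s,\eta_t)\big)_{s,t},\qquad x=N\,\frac{1-r}{1+r}.\tag{3.2}$$

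**Lemma 2** *In a balanced problem, weights with $w_t=w_{N+1-t}$ satisfy*

$$\operatorname{var}\sum_{t=1}^Nw_t\bar f(Y_t)=\int w'\Sigma(r)w\,\frac{\nu(dr)}{\lambda(r)}.$$

**Proof** We have $RP_1=P_2P_1=P_2R$ and $RP_2=P_1P_2=P_1R$. By induction, an alternating product of $k$ projections beginning with $P_j$ equals $P_jR^{k-1}$. Thus, for $k\ge1$,

$$\operatorname{cov}\big(\bar f(Y_t),\bar f(Y_{t+k})\big)=\int c_k\,d\nu+(-1)^{t-1}e_k,\qquad e_k=\tfrac12\langle f_0,(P_1-P_2)R^{k-1}f_0\rangle.$$

If $\Gamma$ contains a transverse transformation, all $e_k$ vanish.

Otherwise $N$ is odd. Since $P_1-P_2$ anticommutes with $R$, the operator $(P_1-P_2)R^{k-1}$ is skew-adjoint for even $k$, and then $e_k=0$. For odd $k$, the map $t\mapsto N+1-k-t$ preserves $w_tw_{t+k}$ and changes the parity of $t$. So the terms containing $e_k$ cancel. □

**Theorem 1** *For every stationary two-step Gibbs sampler, every $\Gamma$ as in Section 2, every $f\in L_2(\pi)$ and every $N\ge2$,*

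$$B_N\le\operatorname{var}A_Nf\le\kappa B_N.$$

*No smaller constant holds for all $N$, even when $D=\{-1,1\}^2$. As $N\to\infty$, both $NB_N$ and $N\operatorname{var}A_Nf$ converge to*

$$\sigma^2=\int\frac2{1-r}\,\nu(dr)\in[0,\infty].$$

**Proof** The first inequality holds because $A_Nf$ is unbiased at $\pi$.

Consider a balanced problem and take $w_t=1/N$. By (3.2) and Lemma 1, $w'\Sigma(r)w=1+\psi\le\kappa$ for $|r|<1$. Continuity extends the bound to $r=\pm1$. Now apply Lemma 2 and (2.4).

In the unbalanced case $N=2n$. Put $h=J^{-1}f_0$, $a=P_2h$ and $b=P_1h$. Regard $a$ as a function on $D_1$ and $b$ as a function on $D_2$. Define $M$ and $M'$ as in Lemma 1 from $\xi_i=a(Z_{2i})$, $i=0,\ldots,n$. By (2.5), $f_0=Nh-nb-(n-1)a$. Therefore

$$\begin{aligned}A_Nf-\pi f&=\sum_{t=1}^Nh(Y_t)-\sum_{i=1}^nb(Z_{2i-1})-(n-1)M,\\ S_h&=\sum_{t=1}^Nh(Y_t)-\sum_{i=1}^nb(Z_{2i-1})-(nM-M').\end{aligned}$$

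So (2.3) gives $\operatorname{var}A_Nf=B_N+\operatorname{var}(M-M')$.

The covariance of the $\xi_i$ at lag $k$ is $\langle a,R^{2k}a\rangle$. Integrate the second identity of Lemma 1, with $m=n$, against the spectral measure of $R^2$ at $a$. An atom at $1$ contributes nothing to $\operatorname{var}(M-M')$. We get

$$\operatorname{var}(M-M')\le(\kappa-1)\big(\|a\|^2+n\langle a,Fa\rangle\big),\qquad F=(I-R^2)(I+R^2)^{-1}.$$

By (2.5), $B_N=\|a\|^2+n\langle h,(I-R)h\rangle$. It remains to show that

$$\langle a,Fa\rangle\le\langle h,(I-R)h\rangle.\tag{3.3}$$

Put $u=(I+R)(I+R^2)^{-1}a$. The operator $R^2$ commutes with $P_2$, and $P_2RP_2=R^2P_2$. Hence $P_2u=a=P_2h$, and $(I-R)u=Fa$ lies in the range of $P_2$. It follows that $\langle h-u,(I-R)u\rangle=0$ and $\langle u,(I-R)u\rangle=\langle a,Fa\rangle$. Since $I-R\ge0$, this proves (3.3).

For sharpness, let $x_1,x_2$ be spins with mean zero and correlation $r$, let $\Gamma$ be trivial, and let $f=x_1+x_2$. Then $Rf=rf$. For odd $N$, the ratio $\operatorname{var}A_Nf/B_N$ equals $1+\psi$. Take $r=(N-x)/(N+x)$, with $x$ the maximizer in (1.1). Then $r^N\to e^{-2x}$, and the ratio tends to $\kappa$.

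Finally, let $w_t=1/N$. By (3.1), both $Nw'C(r)w$ and $N/\lambda(r)$ lie between $0$ and $2/(1-r)$ and converge to $2/(1-r)$. Dominated convergence, or Fatou's lemma if $\sigma^2=\infty$, gives the two limits along odd $N$. They extend to even $N$ because $B_N$ is nonincreasing in $N$, and one more observation changes the standard deviation of $NA_Nf$ by at most $\|f_0\|$. □

**Remark** Under geometric ergodicity and for bounded $f$, we have $\sigma^2<\infty$. Each linear combination considered by Greenwood et al. (1996) is unbiased at $\pi$, so its asymptotic variance is at least that of $A_Nf$. Theorem 1 therefore implies the optimality assertions of their Theorems 1 to 3, without commutativity or nonsingularity.

**Remark** Let $\pi$ be exchangeable and let $\Gamma$ be generated by the exchange of components. Then $Z_0,\ldots,Z_N$ is an arbitrary stationary reversible chain, and $A_Nf$ is the symmetrized empirical estimator of Greenwood and Wefelmeyer (1999). Theorem 1 gives a finite-sample version of their efficiency result.

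## 4 Minimax weights

The statistic that attains $B_N$ depends on $\pi$. In this section we ask how close a single estimator can come to $B_N$ for all targets at once. We take $N$ odd, so that the data consist of an initial configuration followed by complete sweeps. Define

$$\kappa_N=\min_{w_1+\cdots+w_N=1}\ \max_{-1\le r\le1}w'\Sigma(r)w.$$

The maximum over $r$ is convex in $w$, is invariant under reversal of $w$, and is at least $N\sum w_t^2$. So there is a symmetric minimizer $w^*$. Also $\kappa_N\le\kappa$.

**Theorem 2** *Let $N\ge3$ be odd.*

*(a) For all $D$, $\Gamma$, $\pi$ and $f\in L_2(\pi)$, the unbiased estimator $\sum_tw_t^*\bar f(Y_t)$ has variance at most $\kappa_NB_N$.*

*(b) Let $\Gamma$ be trivial. There are $D$ and $f$ such that every estimator $T$ that is unbiased at all $\pi$ with $\pi f^2<\infty$ satisfies*

$$\sup_\pi\frac{\operatorname{var}_\pi T}{B_N(\pi,f)}\ge\kappa_N .$$

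*(c) We have $1.08\le\liminf\kappa_N\le\limsup\kappa_N\le1.08192$. The upper bound is achieved in the limit by weights proportional to $17+24s_t^2$, where $s_t=(2t-1-N)/N$.*

**Proof** Part (a) follows from Lemma 2 and (2.4).

*Part (b).* Our plan is to choose a least favorable Gaussian mixture of autoregressions, and to hide its components from the estimator with a one-time pad.

Put $m(\Sigma)=\inf\{w'\Sigma w:\sum w_t=1\}$. The convex hull of the matrices $\Sigma(r)$ is compact, and $w'\Sigma w$ is linear in $\Sigma$ and convex in $w$. By the minimax theorem (Sion, 1958), $\kappa_N$ is the maximum of $m$ on this hull. The matrices are symmetric Toeplitz, so by Carathéodory's theorem a maximizer is a mixture of $N+1$ of them.

Fix $\kappa'<\kappa_N$. The function $m$ is concave and nonnegative on the hull, and continuous at positive definite matrices. Mix in a little of the positive definite matrix $\Sigma(0)$, and move any atoms at $\pm1$ slightly inward. We obtain a convex combination

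$$\Sigma=\sum_{i=0}^{N+1}\alpha_i\Sigma(r_i),\qquad r_0=0,\quad\alpha_0>0,\quad|r_i|<1,\quad m:=m(\Sigma)>\kappa'.$$

Let $D_1=D_2=\mathbb R\times\mathbb N\times[0,1)^{N+1}$, with points $x_j=(\zeta_j,\ell_j,y_j)$, and let $f(x)=\zeta_1+\zeta_2$. Fix an integer $L$ and a map $\omega:\{1,\ldots,L\}\to[0,1)^{N+1}$. Take independent standard bivariate normal pairs $(U_1^i,U_2^i)$ with correlations $r_i$, and independent labels $\ell_1,\ell_2$ uniform on $\{1,\ldots,L\}$. With $\Phi$ the normal distribution function and $a_i^2=\alpha_i\lambda(r_i)/(2+2r_i)$, let $\pi_{L,\omega}$ be the law of $x$ given by

$$\zeta_j=\sum_{i=0}^{N+1}a_iU_j^i,\qquad y_j=\big(\Phi(U_j^i)\big)_{i=1}^{N+1}+\omega(\ell_j)\bmod1.$$

For fixed $\omega$, the component $x_j$ determines $\ell_j$ and all the $U_j^i$. Hence the chain $Z_t=(\zeta_t,\ell_t,y_t)$, $t=0,\ldots,N$, is given by the same formulas, now applied to independent Gaussian autoregressions $(U_t^i)_t$ and i.i.d. labels. The functions $a_i(U_1^i+U_2^i)$ are orthogonal, have squared norms $\alpha_i\lambda(r_i)$, and satisfy $Rh=r_ih$. Thus $\pi_{L,\omega}f=0$ and $B_N=1$, and the $f(Y_t)$ have covariance matrix $\Sigma$.

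Let $w$ attain $m(\Sigma)$, and put $\Lambda=\sum w_t(\zeta_{t-1}+\zeta_t)$ and $\theta_t=\operatorname{cov}(\Lambda,\zeta_t)$. Then $E\Lambda^2=m$. Every entry of $\Sigma w$ equals $m$, so $\theta_{t-1}+\theta_t=m$, and $\theta_t$ has period two. For $h=(\theta_0U_1^0+\theta_1U_2^0)/a_0$ we find

$$\langle f,h\rangle=m,\qquad S_h=\frac1{a_0}\sum_{t=0}^N\theta_tU_t^0,\qquad\operatorname{cov}(S_h,\zeta_t)=\theta_t.$$

The centered Gaussian variable $S_h-\Lambda$ is therefore independent of $\zeta_0,\ldots,\zeta_N$.

Let $v$ be the supremum of the variances of $T$ over all $\pi_{L,\omega}$. We may assume $v<\infty$. Now draw the values of $\omega$ independently and uniformly. Averaging over $\omega$, and using (2.2), gives $ET^2\le v$ and $E\,TS_h=m$.

Let $\mathcal A$ be the event that $\ell_0,\ldots,\ell_N$ are distinct. On $\mathcal A$, given the labels and all the $U_t^i$, the $y_t$ are independent and uniform. Hence $E\,1_{\mathcal A}T(S_h-\Lambda)=0$. Since $\mathcal A$ is independent of the $U_t^i$,

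$$m=E\,T\Lambda+E\,1_{\mathcal A^c}T(S_h-\Lambda)\le\sqrt v\,\big(\sqrt m+\mathbb P(\mathcal A^c)^{1/2}\,\|S_h-\Lambda\|_2\big).$$

Letting $L\to\infty$ gives $v\ge m>\kappa'$, which proves (b).

*Part (c).* Write $[W]=\frac12\int_{-1}^1W(s)\,ds$. For a smooth even function $W$ and $x>0$, put

$$u(s)=\frac12\int_{-1}^1e^{-x|s-s'|}W(s')\,ds',\qquad V(x)=[Wu].$$

Then $u$ is the unique solution of

$$xu-u''/x=W,\qquad u'(\pm1)=\mp xu(\pm1).\tag{4.1}$$

If the parameter $x_N$ in (3.2) tends to a finite limit $x$, then

$$\operatorname{cov}(\eta_s,\eta_t)-e^{-x|s_s-s_t|}\to0\quad\text{uniformly in the indices } s,t.\tag{4.2}$$

For the lower bound, take $x=1$ and $W(s)=1+b\cosh3s$, with $b=8/(\cosh3+3\sinh3)$. By (4.1), $u(s)=1-(b/8)\cosh3s$. Thus $u+W/8=9/8$, and

$$[W]=1+\frac8{3(3+\coth3)}<\frac53.$$

Put $\tilde\Sigma=\frac12\Sigma\big(\frac{N-1}{N+1}\big)+\frac18\Sigma(-1)$ and $z_t=W(s_t)/N$. By (3.2) and (4.2), the entries of $\tilde\Sigma z$ tend uniformly to $9/8$. Also $\sum|w_t^*|\le\kappa^{1/2}$. The Cauchy–Schwarz inequality gives

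$$\frac58\kappa_N\ge w^{*\prime}\tilde\Sigma w^*\ge\frac{(w^{*\prime}\tilde\Sigma z)^2}{z'\tilde\Sigma z}\longrightarrow\frac9{8[W]}>\frac{27}{40}.$$

Hence $\liminf\kappa_N\ge27/25=1.08$.

For the upper bound, let $\mathsf p_k$ be the Legendre polynomials, so that $[\mathsf p_k^2]=1/(2k+1)$. Take $W=1+0.64\,\mathsf p_2=(17+24s^2)/25$. Then $[W]=1$ and $\tau:=[W^2]=1.08192$. Let $w_t$ be proportional to $W(s_t)$. Consider any sequence $r_N\in(-1,1)$, and pass to a subsequence along which $x_N\to x\in[0,\infty]$.

The spectral density of $(\eta_t)$, normalized to have mean $\operatorname{var}\eta_t$, is at most $(1+r)/(1-r)$. So if $x=\infty$,

$$w'\Sigma(r_N)w\le(1+1/x_N)\,N\sum w_t^2\to\tau.$$

If $x<\infty$, then (4.2) gives the limit $(1+x)V(x)$, which is $1$ at $x=0$. It therefore suffices to prove

$$(1+x)V(x)\le\tau,\qquad x>0.\tag{4.3}$$

First let $x\le5$. By (4.1), $V=x[u^2]+[u'^2]/x+u(1)^2$. For any smooth odd $\varphi$, integration by parts gives $V=[(W-\varphi')u]-[\varphi u']+\varphi(1)u(1)$. By the Cauchy–Schwarz inequality,

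$$xV\le[(W-\varphi')^2]+x^2[\varphi^2]+x\varphi(1)^2.$$

For $\varphi=\alpha\mathsf p_1+\beta(\mathsf p_3-\mathsf p_1)$ we have $\varphi'=\alpha+5\beta\mathsf p_2$, and the right side is

$$\tau-2\alpha-1.28\beta+\big(1+x+\tfrac13x^2\big)\alpha^2-\tfrac23x^2\alpha\beta+\big(5+\tfrac{10}{21}x^2\big)\beta^2.$$

Its minimum over $\alpha,\beta$ is $\tau-G/\Delta$, where

$$G=105\tau+8.6016x+21.8272x^2,\qquad\Delta=105+105x+45x^2+10x^3+x^4.$$

So (4.3) holds if $(1+x)G\ge\tau\Delta$. Since $(x-1)^2(x-5)\le0$, we have $x^3\le7x^2-11x+5$. Hence

$$\begin{aligned}\frac{(1+x)G-\tau\Delta}x&=8.6016-18.2576x+11.008x^2-1.08192x^3\\&\ge3.192-6.35648x+3.43456x^2\ \ge\ 3.18(1-x)^2\ \ge\ 0.\end{aligned}$$

Now let $x\ge5$, and put $c_\pm=1.64\pm1.92/x+1.92/x^2$. Solving (4.1) gives $xu(s)=W(s)+1.92/x^2-c_+e^{-x}\cosh xs$. Therefore

$$xV=\tau+\frac{1.92}{x^2}-\frac{c_+c_--c_+^2e^{-2x}}{2x}.$$

We have $c_+c_-\ge1.64^2+(1.92/x^2)^2$. Since $1+x+x^2\le e^x$, we also have $c_+e^{-x}\le1.92/x^2$. Thus $xV\le\tau+1.92/x^2-1.3448/x$. This implies (4.3), because

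$$(1+x)\Big(\frac{1.3448}x-\frac{1.92}{x^2}\Big)=1.3448-\frac{0.5752}x-\frac{1.92}{x^2}>1.15>\tau.\qquad\square$$

**Remark** For long runs, the quadratic weights raise the guaranteed efficiency from $0.877$ to $0.924$, and no unbiased estimator can guarantee $0.926$. They do not dominate equal weights. If $\nu$ is concentrated at $-1$, the $\bar f(Y_t)$ are uncorrelated and $A_Nf$ attains $B_N$.

## 5 Large errors

In this section $f$ is bounded. We replace variance by relative entropy $K$, which also lets us treat biased competitors.

The lower bound for consistent estimators is the argument of Bahadur et al. (1980). The conditioning argument is that of Csiszár (1984), and the two-point comparison follows Donoho and Liu (1991). Kester and Kallenberg (1986) prove large deviation optimality in exponential families for independent data. Finite reversible chains form an exponential family (Wolfer and Watanabe, 2021), and Chernoff bounds with the exact exponent are known for finite chains (Moulos and Anantharam, 2019). The step needed here is Lemma 3, which replaces an arbitrary law of the output by the law of another Gibbs sampler.

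Define

$$\rho(\mu)=\tfrac12K(\mu\|\mu P_1)+\tfrac12K(\mu\|\mu P_2),$$

where $P_1,P_2$ are still the kernels of $\pi$. The function $\rho$ is convex and $\Gamma$-invariant, and $\rho(\pi)=0$. Each component is updated at most $N/2$ times, so (2.1) gives

$$K(\mathbb P_\mu\|\mathbb P_\pi)=K(\mu\|\pi)+\sum_{t=1}^{N-1}K(\mu\|\mu P_{j(t)})\le K(\mu\|\pi)+N\rho(\mu).\tag{5.1}$$

**Lemma 3** *Let $\mathbb Q$ have a bounded density with respect to $\mathbb P_\pi$. Let $\mu$ be the average, over $t$ and $\gamma\in\Gamma$, of the laws of $\gamma Y_t$ under $\mathbb Q$. Then $\mu$ is $\Gamma$-invariant, $\mu f=E_{\mathbb Q}A_Nf$, and*

$$N\rho(\mu)\le K(\mathbb Q\|\mathbb P_\pi),\qquad K(\mathbb P_\mu\|\mathbb P_\pi)\le2K(\mathbb Q\|\mathbb P_\pi).$$

*Constant upper and lower bounds on $d\mathbb Q/d\mathbb P_\pi$ also hold for $d\mu/d\pi$.*

**Proof** Only the two inequalities need proof. Let $\mu_t$ be the law of $Y_t$ under $\mathbb Q$, and put $k_t=K(\mu_t\|\pi)$. Let $k_t'$ be the corresponding relative entropy for $Z_t$. Then $\rho(\mu_t)=k_t-\frac12(k'_{t-1}+k'_t)$.

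Apply the chain rule along $Z_0,\ldots,Z_N$. This sequence is Markov under $\mathbb P_\pi$, so by convexity each term can only decrease if we condition on the preceding variable alone. Hence $K(\mathbb Q\|\mathbb P_\pi)\ge\sum_{t=1}^N(k_t-k'_{t-1})$. Reading the chain backward gives $K(\mathbb Q\|\mathbb P_\pi)\ge\sum_{t=1}^N(k_t-k'_t)$. The average of the two bounds is

$$K(\mathbb Q\|\mathbb P_\pi)\ge\sum_{t=1}^N\rho(\mu_t)\ge N\rho(\mu).$$

By convexity and data processing, $K(\mu\|\pi)\le\max_tk_t\le K(\mathbb Q\|\mathbb P_\pi)$. Now use (5.1). □

Call the sampler *ergodic* if the only functions that agree $\pi$-a.e. both with a function of $x_1$ and with a function of $x_2$ are the constants. Put

$$b(a)=\inf\{\rho(\mu):\mu\in\mathcal M(\pi),\ \mu f>a\}.$$

**Theorem 3** *Let the two-step sampler be stationary, let $f$ be bounded, and let $a>\pi f$.*

*(a) For every $T$ that is unbiased at $\pi$ and every real $\theta$,*

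$$Ee^{\theta(A_Nf-\pi f)}\le\big(Ee^{C\theta(T-\pi f)}\big)^{1/C}\quad\text{with }C=2.$$

*No smaller positive $C$ works for all $N$, $\pi$ and $f$.*

*(b) Suppose $\delta=\mathbb P_\pi(A_Nf\ge a)>0$. Then there is a $\Gamma$-invariant $\mu$ such that every estimator, biased or not, has absolute error at least $(a-\pi f)/2$ with probability at least $\delta^2/4$ under $\mathbb P_\pi$ or under $\mathbb P_\mu$.*

*(c) For every $N$, we have $\mathbb P_\pi(A_Nf>a)\le e^{-Nb(a)}$. Every sequence $T_N$ that is consistent at each $\mu\in\mathcal M(\pi)$ satisfies*

$$\liminf_{N\to\infty}\frac1N\log\mathbb P_\pi(T_N>a)\ge-b(a).$$

*If the sampler is ergodic, then $A_Nf$ is such a sequence, and so attains the best exponent for every $a$.*

Lower tails are covered by passing to $-f$.

**Proof** (a) We use the variational inequality $\log Ee^V\ge E_{\mathbb Q}V-K(\mathbb Q\|\mathbb P_\pi)$, with equality when $d\mathbb Q$ is proportional to $e^Vd\mathbb P_\pi$. Take this $\mathbb Q$ for $V=\theta A_Nf$. The law $\mu$ of Lemma 3 belongs to $\mathcal M(\pi)$, and

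$$\log Ee^{\theta A_Nf}=\theta\mu f-K(\mathbb Q\|\mathbb P_\pi)\le\tfrac12\big(2\theta E_\mu T-K(\mathbb P_\mu\|\mathbb P_\pi)\big)\le\tfrac12\log Ee^{2\theta T}.$$

For sharpness, let $\Gamma$ be trivial and $N\ge6$ even. On $\{0,1\}^2$, put $\pi(00)=1-2\varepsilon$ and $\pi(01)=\pi(11)=\varepsilon$. Let $\mathbb Q$ be the point mass at the path $00,00,01,11,\ldots,11,01$. The law $\mu$ of Lemma 3 has $\mu(00)=\mu(01)=2/N$. As $\varepsilon\to0$, (5.1) gives

$$K(\mathbb Q\|\mathbb P_\pi)=\log(1/\varepsilon)+O(1),\qquad K(\mathbb P_\mu\|\mathbb P_\pi)=(2-4/N)\log(1/\varepsilon)+O(1).$$

With $g=d\mu/d\pi$, put

$$T=\log\frac{d\mathbb P_\mu}{d\mathbb P_\pi},\qquad f=N\log g-\sum_{t=1}^{N-1}\log P_{j(t)}g.$$

By (2.1), $T$ is unbiased at $\pi$ for this $f$. Moreover $Ee^T=1$ and $\mu f=K(\mathbb P_\mu\|\mathbb P_\pi)$. The inequality in (a) with $\theta=1/C$ would give $Ee^{A_Nf/C}\le1$, and hence $\mu f\le C\,K(\mathbb Q\|\mathbb P_\pi)$. So $C\ge2-4/N$.

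(b) Apply Lemma 3 to $\mathbb Q=\mathbb P_\pi(\,\cdot\mid A_Nf\ge a)$. Then $\mu f\ge a$ and $K(\mathbb P_\mu\|\mathbb P_\pi)\le2\log(1/\delta)$. The inequality of Bretagnolle and Huber (1979) states that, for every event $\mathcal A$,

$$\mathbb P_\pi(\mathcal A)+\mathbb P_\mu(\mathcal A^c)\ge\tfrac12e^{-K(\mathbb P_\mu\|\mathbb P_\pi)}.$$

Take $\mathcal A=\{T\ge(a+\pi f)/2\}$.

(c) If $\delta=\mathbb P_\pi(A_Nf>a)>0$, condition on this event. Lemma 3 gives $\mu$ with $\mu f>a$ and $N\rho(\mu)\le\log(1/\delta)$. Mixing $\mu$ with a little of $\pi$ moves it into $\mathcal M(\pi)$, keeps $\mu f>a$, and does not increase $\rho$. This proves the upper bound.

Next, let $\mu\in\mathcal M(\pi)$ have $\mu f>a$. Then $\mathbb P_\mu(T_N>a)\to1$. By data processing,

$$K(\mathbb P_\mu\|\mathbb P_\pi)\ge-\mathbb P_\mu(T_N>a)\log\mathbb P_\pi(T_N>a)-\log2.$$

Together with (5.1), this proves the lower bound.

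Ergodicity depends only on null sets, so it passes from $\pi$ to every $\mu\in\mathcal M(\pi)$. It says that $Rh=h$ only for constant $h$, and thus $\nu$ has no atom at $1$. By (2.4), Theorem 1 and the monotonicity of $B_N$, we get $\operatorname{var}_\mu A_Nf\to0$. □

Two steps are essential for the optimality in (c). Consider a three-step sampler run for $n$ sweeps. Let $E_n^1$ and $E_n^2$ average over the configurations just after updates 1 and 2, and let $E_n^0$ average over those at the start of a sweep.

**Proposition 2** *For $0<\varepsilon<1/12$ there are a positive law $\pi$ on $\{0,1\}^3$ and an indicator $f$, with $\pi f<1/2$, for which the stationary three-step Gibbs sampler has the following property. All weights with $b_0+b_1+b_2=1$ satisfy*

$$\mathbb P_\pi\Big(\sum_jb_jE_n^jf>\tfrac12\Big)\ge\varepsilon\,8^{-n}.$$

*There is an estimator $T_n$, unbiased and consistent at every positive target, with $\mathbb P_\pi(T_n>\frac12)\le(16\sqrt\varepsilon)^n$.*

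**Proof** Give mass $\varepsilon$ to each state of the cycle $000,100,110,111,011,001$, and mass $\frac12-3\varepsilon$ to each of $010$ and $101$. Let $f$ be the indicator of the cycle. Started at $000$, the sampler moves on along the cycle with probability $1/2$ at each update. On such a path every $E_n^jf$ equals one. This gives the first bound.

Each state of the cycle differs in one coordinate from exactly one of $010$ and $101$. Let $f_j$ be the indicator of the two states for which this coordinate is $j$. Then $f=f_1+f_2+f_3$, so

$$T_n=E_n^1f_1+E_n^2f_2+E_n^0f_3$$

is unbiased and consistent. Each of the $3n$ indicators in $nT_n$ equals one with conditional probability at most $4\varepsilon$, given the past. The event $T_n>1/2$ requires more than $n/2$ of them to equal one. Its probability is therefore at most $2^{3n}(4\varepsilon)^{n/2}$. □

As $\varepsilon\to0$, the exponent of $T_n$ exceeds that of every linear combination by an arbitrarily large factor.

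## 6 Nearest neighbor random fields

Let $\pi$ be a nearest neighbor field on a finite connected bipartite graph, with vertex classes $S_e$ and $S_o$ and a standard Borel state space $V$. The sites of one class are conditionally independent given those of the other. Updating all of $S_e$ and then all of $S_o$ is therefore a two-step Gibbs sampler on $V^{S_e}\times V^{S_o}$.

Every automorphism of the graph preserves the two classes or exchanges them, so it induces a parallel or a transverse transformation. A bimeasurable permutation of $V$, applied at all sites, is parallel. Any finite group generated by such symmetries of $\pi$ may serve as $\Gamma$.

For the Ising model without external field on a square torus of even side, we can thus use all translations, rotations and reflections together with the global spin flip. At every lattice size, finite inverse temperature and length of a stationary run, the symmetrized average has efficiency at least $1/\kappa$. It also attains the large deviation exponent of Theorem 3(c).

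These comparisons concern estimators that remain valid throughout $\mathcal M(\pi)$. Estimators that exploit the local interactions (Greenwood et al., 1999) or the known conditional laws (Berg et al., 2019) use more information and can do better. Our finite-sample bounds require a stationary start and exact Gibbs updates. We make no corresponding claim for Metropolis updates.
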